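# Worst-Case Iteration Counts for the Manifold Cutting Plane Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many iterations the cutting plane algorithm $M_{CP}$ of Chung, Cohen, Sompolinsky and Lee needs to classify $P$ data manifolds, when every search returns the worst point of the manifold searched. With a hard margin, tolerance $\delta$ and squared radius-to-margin ratio $Q$, the worst case is $\min\{Q/\delta^2,(Q/\delta)^{2-2^{1-P}}\}$ up to absolute constants. Two manifolds can thus already make the published bound tight. With slack variables and a cyclic search, the worst case grows as $P^{3/2}$, so the published bound, which is linear in $P$, does not hold as stated. Our results also determine the worst-case number of constraints generated by the classical cutting plane algorithm for structural SVMs on large training sets.

## 1 Introduction

An object seen under a continuous family of transformations traces out a manifold in feature space. To classify such manifolds without sampling them densely, Chung et al. [1] proposed the algorithm $M_{CP}$. It trains a support vector machine (SVM) on a finite set, adds a point that violates its constraint by more than $\delta$, and retrains. For points of norm at most $L$ and optimal margin $\kappa^\star$, they bound the number of iterations by $Q/\delta^2$, where $Q=(L/\kappa^\star)^2$. With one slack variable per manifold and penalty $C$, they state the bound $P\max(8CL^2/\delta^2,2/\delta)$. This parallels the bound of Tsochantaridis et al. [2] for structural SVMs.

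Related methods converge faster. If the worst point of the entire data set is added, the hard margin problem takes $O(Q/\delta)$ iterations [3, 4]. Formulations with a single slack variable take $O(1/\delta)$ iterations [5, 6], and Zhang, Saha and Vishwanathan [7] proved a matching lower bound. Block Frank–Wolfe methods have $O(1/t)$ rates in random order [8] and in cyclic order [9, 10]. Sun and Ye [11] showed that cyclic order can slow down coordinate descent, which updates one variable at a time and never re-solves over the others.

These results leave open the most direct implementation of $M_{CP}$. Its oracle finds the worst point of *one* manifold, as the formula for ellipsoids in [1] does, and the SVM is re-solved after each addition. We know of no earlier lower bound for this setting that grows faster than $1/\delta$ or faster than $P$. A slow example must keep its later points from being selected early. It must also withstand exact reoptimization over all earlier points.

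We construct such examples and prove upper bounds to go with them. In the table, $\lambda=CL^2/\delta$, and $B$ bounds the hinge loss of the first iterate.

| Setting | Bound from the arguments of [1, 2] | Worst case |
|---|---|---|
| Hard margin, worst search order | $Q/\delta^2$ | $\Theta(\min\{Q/\delta^2,\ (Q/\delta)^{2-2^{1-P}}\})$ |
| Hard margin, cyclic order | $Q/\delta^2$ | $\Theta(\min\{Q/\delta^2,\ \sqrt P\,Q/\delta\})$ |
| Slacks, cyclic order, $\lambda\le1$ | $O(PB/\delta)$ | $\Theta(P+P\min\{B/\delta,\sqrt{P\lambda}\})$ |
| Slacks, cyclic order, $1\le\lambda\le\sqrt P$ | $O(P\lambda B/\delta)$ | $P\lambda\min\{B/\delta,\sqrt P\}$, up to a factor $O(\log 2P)$ |

All implied constants are absolute, and the ambient dimension is unrestricted.

Section 2 treats the hard margin. Section 3 treats slack variables and draws the consequences for [1] and [2]. Section 4 discusses what remains open.

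## 2 $M_{CP}$ with a Hard Margin

### 2.1 The QSIP and the Search Rules

A manifold $M_p\subset\mathbb R^N$ is a continuous image of a compact convex set. After multiplying each manifold by its label, the quadratic semi-infinite program (QSIP) is

$$\min_w \tfrac12\|w\|^2\quad\text{s.t.}\quad\langle w,x\rangle\ge1\quad\text{for all }x\in M_1\cup\dots\cup M_P .$$

The *violation* of $x$ at $w$ is $1-\langle w,x\rangle$. Let $\phi_p(w)$ be its maximum over $M_p$.

> **Algorithm 1: $M_{CP}^{simple}$ with exact searches.**
> 1. Set $k=0$. Let $T_0$ contain a point of each manifold.
> 2. Let $w_k$ solve the SVM on $T_k$.
> 3. Search the manifolds one at a time until one has $\phi_p(w_k)>\delta$. If none has, stop.
> 4. Form $T_{k+1}$ by adding a most violated point of that manifold. Increase $k$ and return to step 2.

We write $K$ for the number of points added, and $\delta_k>\delta$ for the violation of the point added in iteration $k$. A *search rule* fixes the order in step 3. The **restart rule** always begins at $M_1$. The **cyclic rule** runs through $1,\dots,P,1,\dots$ and resumes where it left off.

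### 2.2 Convergence of $M_{CP}^{simple}$

We rescale so that $L=1$. Then $\|w_k\|^2\le Q$, and each $\phi_p$ is 1-Lipschitz. For $j\le k$, the vector $w_j$ is the projection of the origin onto a convex set containing $w_k$. Also, $w_{k+1}$ satisfies the new constraint. As in [1], this gives

$$\|w_k-w_j\|^2\le\|w_k\|^2-\|w_j\|^2,\qquad\|w_{k+1}-w_k\|\ge\delta_k,\tag{1}$$

and hence $K\le Q/\delta^2$. We combine this progress per iteration with a Frank–Wolfe type estimate over blocks of iterations, in the spirit of [4, 9].

**Lemma 1.** *Let $\Delta_0,\dots,\Delta_K\ge0$ decrease by at least $\rho>0$ at each step. Let $H\ge1$ be an integer, $E\ge0$ and $Y>0$. If $\Delta_{lH}\le E+Y/l$ for all integers $1\le l\le K/H$, then*
$$K\le H+2\sqrt{HY/\rho}+E/\rho .$$

*Proof.* For every $l\ge1$ we have $K\le lH+(E+Y/l)/\rho$. Take $l=\lceil\sqrt{Y/(H\rho)}\rceil$. ∎

**Lemma 2.** *Fix $e\le K$ and put $\Delta_j=\|w_e\|^2-\|w_j\|^2$. Let $j+H\le e$. Suppose every manifold that supplies a point in iterations $j,\dots,e-1$ is searched at one of $w_j,\dots,w_{j+H-1}$. Then*
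$$\Delta_{j+H}\le\Delta_j-\Delta_j^2/(8Q^2).$$

*Proof.* The optimality conditions give $w_e=\sum_{x\in T_e}\alpha_xx$, with $\alpha_x\ge0$ and $\sum\alpha_x=\|w_e\|^2\le Q$. Thus
$$\sum_x\alpha_x(1-\langle w_j,x\rangle)=\|w_e\|^2-\langle w_j,w_e\rangle\ge\Delta_j/2 .$$
Some $x\in T_e$ therefore has violation at least $\Delta_j/(2Q)>0$ at $w_j$. It is not in $T_j$, so the manifold $M_p$ that supplied it is searched at some $w_k$ with $j\le k<j+H$. Whether or not this search adds a point, $\phi_p(w_k)\le\delta_k$. By (1),
$$\frac{\Delta_j}{2Q}\le\phi_p(w_j)\le\|w_k-w_j\|+\|w_{k+1}-w_k\|\le\sqrt{2(\Delta_j-\Delta_{j+H})}.\qquad∎$$

Each such block raises $1/\Delta$ by at least $1/(8Q^2)$. Lemma 1 therefore applies to a stretch of such blocks, with $E=0$, $Y=8Q^2$ and $\rho=\delta^2$.

**Theorem 3.** *Let $0<\delta\le1$. Under every search rule,*
$$K\le\min\{Q/\delta^2,\ 81\,(Q/\delta)^{2-2^{1-P}}\}.$$
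*Under the cyclic rule, $K\le7\min\{Q/\delta^2,\sqrt P\,Q/\delta\}$.*

*Proof.* Put $X=Q/\delta$. Let $H_r-1$ be the length of the longest stretch of consecutive iterations whose points come from at most $r$ manifolds. Then $H_0=1$. Since $Q\ge1$, we also have $H_r\le1+Q/\delta^2\le2X^2$.

Within such a stretch, any $H_{r-1}$ consecutive iterations use $r$ manifolds, and so use all the manifolds of the stretch. Apply Lemmas 1 and 2, with $e$ the end of the stretch:
$$H_r\le1+H_{r-1}+2X\sqrt{8H_{r-1}}\le9X\sqrt{H_{r-1}} .$$
By induction, $K<H_P\le(9X)^{2-2^{1-P}}$.

Under the cyclic rule, any $P$ consecutive iterations search every manifold. Hence $K\le P+6\sqrt P X$, which is at most $7\sqrt PX$ if $P\le\delta^{-2}$. For larger $P$, use $K\le Q/\delta^2$. ∎

### 2.3 Lower Bounds for $M_{CP}^{simple}$

Our examples are easiest to describe with affine constraints. A *cut* is a pair $(a,b)$ with $b\ge0$, and its violation at $z$ is $b-\langle a,z\rangle$. An *affine instance* gives each index $p$ a finite set of cuts, always including the zero cut $(0,0)$. Indices that we leave unspecified have only this cut. The algorithm starts from the zero cuts and uses these violations, with $z$ in place of $w$.

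To obtain manifolds, fix $q>0$ and send each cut to the point
$$x(a,b)=\big((1-b)/\sqrt q,\ a\big).$$
Let $M_p$ be the convex hull of the points for $p$, or a polygonal curve through them. The point $x(0,0)$ is the initial sample. In Section 3 it is also the center.

**Lemma 4.** *If $z$ solves the affine problem on a working set, with multipliers satisfying $\sum\alpha_i\le q$, then $w=(\sqrt q,z)$ solves the corresponding SVM, and all violations agree.*

*Proof.* We have $1-\langle w,x(a,b)\rangle=b-\langle a,z\rangle$. Keep the multipliers, and give the tight constraint $\langle w,x(0,0)\rangle\ge1$ the additional multiplier $q-\sum\alpha_i(1-b_i)\ge0$. The optimality conditions then hold. ∎

**The construction.** Fix numbers $\delta=v_1<\dots<v_r\le1$ and positive integers $m_1,\dots,m_r$. A *node* of level $i$ is an interval. It begins with a *head* of length $v_i^2$, followed, if $i>1$, by $m_{i-1}$ nodes of level $i-1$, its children. The lengths of the nodes are
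$$\Lambda_1=\delta^2,\qquad\Lambda_{i+1}=v_{i+1}^2+m_i\Lambda_i .$$
The *root* $[0,\Lambda]$ has no head and has $m_r$ children of level $r$. The heads tile the root.

For an interval $I$, let $R_I$ be the continuous function that equals $1$ to the left of $I$, equals $0$ to its right, and is linear on $I$. For a node $u$ put
$$J_u=R_{\mathrm{head}(u)},\qquad S_u=R_u-J_u .$$
The function $S_u$ vanishes outside the interior of $u$. For the root put $J=0$.

If $u$ is a node or the root, with children $u_1,u_2,\dots$ of level $i$, define
$$U_{u_l}=J_{u_l}-J_u+S_{u_{l-1}},\qquad V_{u_l}=(1+1/l)\,v_i\,U_{u_l},$$
where $S_{u_0}=0$. The cut of a node $u$ is
$$a_u=-V_u'\in L^2[0,\Lambda],\qquad b_u=V_u(0)\in[0,2].$$
These vectors span a finite-dimensional space. The three terms of $U_{u_l}$ have derivatives with disjoint supports and squared norms at most $v_i^{-2}$. Hence $\|a_u\|^2\le12$.

At the indicator function $z_t=\mathbf 1_{[0,t]}$, the cut of $u$ has violation $V_u(t)$. The definitions give three facts.

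- **(a)** $V_u$ vanishes from the right end of the head of $u$ onward.
- **(b)** If the parent of $u$ is not the root, $V_u$ vanishes outside the interior of the parent.
- **(c)** At the left end of a child $u_j$, the function $U_{u_l}$ equals $1$ for $l\ge j$ and $0$ for $l<j$.

We first identify the iterates.

**Lemma 5.** *Let $t$ be the right end of a head. On the cuts of the nodes whose heads lie in $[0,t]$, the affine problem is solved by $z_t$, with multipliers of total at most $\sum_{i=1}^r2^{r-i}m_i\Lambda_i/v_i$.*

*Proof.* Let $u$ be a node or the root, with left end $s$, and let $t$ end a head contained in $u$. Put
$$Z_{u,t}=(t-s)(R_{[s,t]}-J_u).$$
This is zero if $t$ ends the head of $u$ itself. If $t$ is the right end of a node $u$, it equals $|u|S_u$, which we denote by $Z_u$. Set $Z_{u_0}=0$.

Suppose $t$ ends a head inside the child $u_l$ of level $i$, at distance $\ell\le\Lambda_i$ from the left end of $u_l$. The function $|I|R_I$ is additive over adjacent intervals. Therefore
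$$\begin{aligned}
Z_{u,t}&=\Lambda_i\sum_{j<l}(R_{u_j}-J_u)+\ell\,(J_{u_l}-J_u)+Z_{u_l,t}\\
&=\Lambda_i\sum_{j<l}U_{u_j}+\ell\,U_{u_l}+(1-\ell/\Lambda_i)\,Z_{u_{l-1}}+Z_{u_l,t}.
\end{aligned}$$
By induction on the level, $Z_{u,t}$ is a nonnegative combination of the functions $V$ of nodes with heads in $[0,t]$. Its coefficients sum to at most $\mu_{i+1}$, where $\mu_1=0$ and $\mu_{i+1}=m_i\Lambda_i/v_i+2\mu_i$.

For the root, $Z_{u,t}(\tau)=(t-\tau)_+$. Differentiating expresses $z_t$ as the same combination of the vectors $a$. By (a), all cuts in the working set are tight at $z_t$. So $z_t$ is optimal. ∎

Next we choose the parameters so that the leaves fill a constant fraction of the root.

**Lemma 6.** *Let $q=512q_0$ with $q_0\ge1$, and let $\delta\le v\le1$. The parameters can be chosen so that:*

1. *$\Lambda\le q$, and the total in Lemma 5 is at most $q$;*
2. *there are at least $qv/(30\delta^2)$ nodes;*
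3. *each node of level $r$ contains at most $3v^2/\delta^2$ heads, and only one if $v=\delta$;*
4. *$r\le P$ whenever $v\le q_0(\delta/q_0)^{2^{1-P}}$.*

*Proof.* Put $\zeta_j=q_08^{-j}(v/q_0)^{2^j}$. Then
$$\zeta_0=v,\qquad\zeta_j\le\zeta_{j-1}/8,\qquad\zeta_{j-1}^2=q\,8^{-j-1}\zeta_j .$$
Let $r-1$ be the least $j$ with $\zeta_j\le\delta$. This gives claim 4, and $r=1$ if $v=\delta$. Set $v_i=\zeta_{r-i}$ for $i\ge2$, and
$$W_r=qv/2,\qquad W_i=2^{r-i}v_{i+1}^2\ \ (i<r),\qquad m_i=\lfloor W_i/\Lambda_i\rfloor .$$
Clearly $\Lambda_1\le W_1$. For $i\ge2$,
$$\Lambda_i\le v_i^2+W_{i-1}\le3\cdot2^{r-i}v_i^2\le W_i .$$
Hence $m_i\ge1$ and $W_i/2\le m_i\Lambda_i\le W_i$. Claim 3 follows from $\Lambda_r\le3v^2$, since every head has length at least $\delta^2$.

For $j=r-i\ge1$ we have $v_i\ge\zeta_j$, so $2^jW_i/v_i\le q2^{-j}/8$. The total in Lemma 5 is thus at most $q/2+q/8$. Together with $\Lambda\le W_r$, this proves claim 1.

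Finally, $\Lambda_{i+1}\le(1+2^{1-(r-i)})m_i\Lambda_i$ for $i<r$. Hence $qv/4\le\Lambda\le e^2\delta^2\prod_im_i$. The product counts the leaves, which proves claim 2. ∎

**Theorem 7.** *Let $Q\ge2^{14}$, $0<\delta\le1$ and $P\ge1$. There are $P$ manifolds with $(L/\kappa^\star)^2\le Q$ on which the restart rule takes*
$$\Omega\big(\min\{Q/\delta^2,\ (Q/\delta)^{2-2^{1-P}}\}\big)$$
*iterations. There are also such manifolds on which the cyclic rule takes $\Omega(\min\{Q/\delta^2,\sqrt P\,Q/\delta\})$ iterations.*

*Proof.* Use Lemma 6 with $q=Q/32$. Lemmas 4 and 5 give $L^2\le13$ and $(\kappa^\star)^{-2}=q+\Lambda\le2q$, so $(L/\kappa^\star)^2\le Q$.

We show by induction that the algorithm adds all nodes, in the order of their heads. Suppose $u$ is next, with level $i$ and left end $t$. By Lemma 5 the current iterate is $z_t$; initially it is $z_0=0$.

**Restart rule.** Take $v=\min\{1,q_0(\delta/q_0)^{2^{1-P}}\}$, and let $M_i$ hold the cuts of level $i$. The point $t$ is interior to no node of level at most $i$. By (b), all cuts of lower level have violation zero, as do the cuts of level $i$ with a different parent. By (c) and the decreasing factors $1+1/l$, the cut of $u$ is the unique most violated cut of level $i$. Its violation exceeds $v_i\ge\delta$, so it is added.

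**Cyclic rule.** Take $v=\min\{1,\max(\delta,\delta\sqrt{P/3})\}$. Each node of level $r$ then contains at most $P$ heads. Let $M_p$ hold the cut belonging to the $p$-th head of each such node. The next nontrivial manifold in cyclic order is the one holding $u$. If this is $M_1$, then (c) selects $u$. Otherwise its other cuts belong to other nodes of level $r$ and have violation zero by (b), while $V_u(t)>\delta$.

In both cases, claim 2 of Lemma 6 gives the count. ∎

This shows when exact searches fail to improve on the bound of [1].

**Corollary 8.** *Let $Q\ge2^{14}$ and $\delta\le1/2$. The restart rule can take $\Omega(Q/\delta^2)$ iterations with $P=2$ if $Q\ge1/\delta$. It can do so for every such $Q$ if $P\ge1+\log_2\log_2(1/\delta)$.*

*Proof.* The second term in Theorem 7 is the first multiplied by $Q(\delta/Q)^{2^{1-P}}$. In both cases this factor is at least $1/2$. ∎

## 3 $M_{CP}$ with Slack Variables

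### 3.1 The QSIP with Slacks and Centers

The soft margin problem of [1] has a center $x_p^c\in M_p$ and a slack $\xi_p\ge0$ for each manifold:
$$\min_{w,\xi}\ \tfrac12\|w\|^2+C\sum_p\xi_p\quad\text{s.t.}\quad\langle w,x\rangle+\xi_p\ge1\ \ (x\in M_p),\qquad\langle w,x_p^c\rangle\ge1 .$$
We assume that the center constraints are feasible, and write $F^\star$ for the optimal value. The algorithm $M_{CP}^{slack}$ solves this problem on $T_k$. It adds the worst point of $M_p$ when $\phi_p(w_k)>\xi_p+\delta$. Throughout this section it uses the cyclic rule.

Let $B\ge2\delta$ be an upper bound on $\max_p\phi_p(w_0)$, and put
$$\lambda=\frac{CL^2}{\delta},\qquad n=\min\Big\{\frac B\delta,\ \sqrt{P\min(\lambda,1)}\Big\}.$$
In the proofs we rescale so that $L=1$ and $C=\lambda\delta$.

An affine instance with slacks is a margin-rescaling structural SVM with $P$ examples. The cuts are the possible outputs, the zero cut is the correct output, and $b$ is the loss. On such an instance, the cyclic algorithm is that of [2] with full reoptimization.

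Our examples will be affine instances with $\|a\|^2\le1/2$ and $0\le b\le B$. Their multipliers total at most $PC$. Lemma 4 remains valid, with the additional multiplier placed on a center constraint. For large $q$ it turns them into manifolds with $L\le1$ and $\phi_p(w_0)\le B$. The lower bounds thus hold for both algorithms. So does the upper bound, whose proof also allows affine cuts and no centers.

### 3.2 Convergence of $M_{CP}^{slack}$

Let $\xi_p^k(w)$ be the least slack that $T_k$ permits for $M_p$ at $w$. It is convex and 1-Lipschitz in $w$. The iterate $w_k$ minimizes
$$G_k(w)=\tfrac12\|w\|^2+C\sum_p\xi_p^k(w)$$
subject to the center constraints. Write $F_k=G_k(w_k)$. The second inequality below is Theorem 9 of [1], for which we include a short proof.

**Lemma 9.** *For $j\le k$,*
$$\|w_k-w_j\|\le\min\big\{2PC,\sqrt{2(F_k-F_j)}\big\},\qquad F_{k+1}-F_k\ge\rho:=\min\{\delta^2/8,\ C\delta/2\}.$$

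*Proof.* Strong convexity gives $F_k\ge G_j(w_k)\ge F_j+\frac12\|w_k-w_j\|^2$.

Let $w^c$ be the shortest vector satisfying the center constraints, and let $d=\|w_k-w^c\|$. Then
$$G_k(w^c)\ge G_k(w_k)+\tfrac12d^2,\qquad\tfrac12\|w_k\|^2\ge\tfrac12\|w^c\|^2+\tfrac12d^2 .$$
Adding these gives $d^2\le PCd$. So all iterates lie within $PC$ of $w^c$.

Finally, with $s=\|w_{k+1}-w_k\|$,
$$F_{k+1}\ge G_k(w_{k+1})+C(\delta-2s)_+\ge F_k+\tfrac12s^2+C(\delta-2s)_+ .$$
The right side is smallest at $s=\min(2C,\delta/2)$, where it is at least $F_k+\rho$. ∎

**Theorem 10.** *The cyclic rule takes $K\le3P+28\,Pn\max(\lambda,1)$ iterations.*

*Proof.* Put $A=PC$. Since $F^\star-F_0\le AB$, Lemma 9 gives
$$K\le\frac{PB}{\delta}\max(8\lambda,2).\tag{2}$$

Now let $e=j+P\le K$. Each $M_p$ is searched at some $w_k$ with $j\le k<e$, and therefore $\phi_p(w_k)\le\xi_p^e(w_k)+\delta$. It follows that
$$\phi_p(w_e)\le\xi_p^e(w_e)+\delta+2\|w_e-w_k\| .$$
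Raising the slacks by these amounts makes $w_e$ feasible for the QSIP. With $E_k=F^\star-F_k-A\delta$, Lemma 9 now yields
$$E_e\le\min\big\{4A^2,\ A\sqrt{8(E_j-E_e)}\big\}.$$
If $E_e>0$, this implies
$$\frac1{E_e}-\frac1{E_j}\ge\frac1{8A^2+E_e}\ge\frac1{12A^2}.$$
Hence $F^\star-F_{lP}\le A\delta+12A^2/l$. By Lemma 1,
$$K\le P+20P^{3/2}\max(\lambda,\sqrt\lambda)+P\max(8\lambda,2).$$
Taking the smaller of this bound and (2) proves the theorem. ∎

### 3.3 A Lower Bound for $M_{CP}^{slack}$

In our example each manifold is a chain of cuts, and each sweep advances it by one link. Links already taken must stay favorable, or reoptimization would undo them. Future links must look unfavorable whenever their own manifold is searched. We obtain both properties from a sum of kernels whose periods are slightly longer than one sweep.

**Lemma 11.** *Let $I\ge4$, $\nu=4^{I-4}$ and $m=4\cdot8^I$. There are vectors $d_1,\dots,d_{\nu m}$ and a function $f:\mathbb Z\to\mathbb R$ with*
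$$\langle d_s,d_t\rangle=f(t-s)-f(t-s-1)$$
*such that:*

1. *$f(t)\le\frac12+\frac1{512}$ for $-1\le t\le\nu m$;*
2. *$f(-hm+x)\ge\frac12+\frac1{32}-\frac1{256}$ for $1\le h\le\nu$ and $x\in\{-1,0\}$;*
3. *$|f(t)|\le7$ for $-\nu m\le t\le0$;*
4. *$\|d_s+d_{s+m}+\dots+d_{s+(j-1)m}\|^2\le8\cdot2^I$ for $1\le s\le m$ and $1\le j\le\nu$.*

*Proof.* Let $\psi_i(t)=8^{-2i}(8^i-|t|)_+$, a probability distribution on $\mathbb Z$, and let $\Phi_i(t)=\sum_{t'\le t}\psi_i(t')$. Define
$$f(t)=\sum_{i=0}^{I-1}\sum_{l\in\mathbb Z}(\Phi_i-\Phi_{i+1})\big(t-l(m+2^i)\big).$$
The Fourier transform of $\psi_i$ is the normalized Fejér kernel
$$\hat\psi_i(\omega)=\Big(\frac{\sin(8^i\omega/2)}{8^i\sin(\omega/2)}\Big)^2 .$$
Since $|\sin8y|\le8|\sin y|$, we have $\hat\psi_i\ge\hat\psi_{i+1}$. Every periodization of $\psi_i-\psi_{i+1}$ is therefore positive semidefinite. The function $f(t)-f(t-1)$ is a sum of such periodizations, so the vectors $d_s$ exist.

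Write $t=lm+x$ with $|l|\le\nu$ and $|x|\le m/2$. Each $\Phi_i-\Phi_{i+1}$ vanishes outside $(-8^I,8^I)$, and $\nu2^{I-1}=8^I/512$. So only this value of $l$ contributes to $f(t)$. Regrouping the terms gives
$$f(lm+x)=\Phi_0(x-l)-\Phi_I(x-l2^{I-1})+\sum_{i=1}^{I-1}\big[\Phi_i(x-l2^i)-\Phi_i(x-l2^{i-1})\big].\tag{3}$$
Here $\Phi_0$ is the indicator of the nonnegative integers. Also $\Phi_I(-1)\le\frac12\le\Phi_I(0)$, and the increments of $\Phi_i$ are at most $8^{-i}$.

*Claim 1.* Here $l\ge0$, so the brackets in (3) are nonpositive. If $x<l$, then $f\le0$. Otherwise $x\ge0$, and $f\le1-\Phi_I(-\nu2^{I-1})\le\frac12+\frac1{512}$.

*Claim 2.* Here $l=-h$, so the brackets are nonnegative. The first two terms total at least $\frac12-\frac1{256}$. Choose $i$ with $2h\le4^i<8h$; then $1\le i<I$. The $i$-th bracket is a sum of $h2^{i-1}$ values of $\psi_i$ at points of $[0,8^i/2]$. Each value is at least $8^{-i}/2$, so this bracket exceeds $\frac1{32}$.

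*Claim 3.* Write $l=-h$ with $h\ge0$. The first two terms total between $-1$ and $1$. The $i$-th bracket lies between $0$ and $\min\{1,h/(2\cdot4^i)\}$, so those with $4^i>h/4$ total less than $3$. If $4^i\le h/4$, then $8^i\le h2^i/4$, and the bracket vanishes unless $h2^i/4<-x<5h2^i/4$. This holds for at most three values of $i$.

*Claim 4.* The squared norm equals
$$\sum_{i<I}\sum_{h\in\mathbb Z}\big(j-\min(|h|,j)\big)(\psi_i-\psi_{i+1})(h2^i).$$
As $2^i$ divides $8^i$, both $\sum_h\psi_i(h2^i)$ and $\sum_h\psi_{i+1}(h2^i)$ equal $2^{-i}$. The constant $j$ thus contributes nothing. What remains is at most
$$\sum_{i<I}\sum_h|h|\,\psi_{i+1}(h2^i)\le\sum_{i<I}8^{i+1}4^{-i}\le8\cdot2^I.\qquad∎$$

**Theorem 12.** *For all $P,C,L,\delta$ and $B\ge2\delta$, there is an instance on which the cyclic rule takes $\Omega(P+Pn)$ iterations.*

*Proof.* Giving every manifold the cut $(0,B)$ forces $P$ iterations. We may therefore assume $n\ge2^{15}$. Let $\nu$ be the largest power of $4$ not exceeding $2^{-15}n$, and apply Lemma 11. Then $m=2^{14}\nu^{3/2}\le P$.

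Form $m$ groups of $c=\lfloor P/m\rfloor$ consecutive manifolds. Put
$$\sigma=128\delta,\qquad\beta^2=\frac{\sigma}{cC},\qquad\gamma=\tfrac12+\tfrac1{64},\qquad z_t=cC\beta\sum_{s\le t}d_s .$$
For $1\le s\le\nu m$ define the affine function
$$g_s(z)=\sigma\big(\gamma-f(-s)\big)-\beta\langle d_s,z\rangle .$$
Telescoping gives $g_s(z_t)=\sigma(\gamma-f(t-s))$. By claims 1 and 2, everywhere on the segment $[z_{t-1},z_t]$,
$$g_s>\delta\ \ \text{for all }s\le t,\qquad g_s<0\ \ \text{for }s=t+m,\ t+2m,\dots\tag{4}$$

Each manifold in group $s$ receives $\nu$ cuts besides the zero cut. The $j$-th has violation
$$8\sigma\nu+g_s+g_{s+m}+\dots+g_{s+(j-1)m}.$$
By claim 3, its offset satisfies $0\le b\le16\sigma\nu\le B$. By claim 4 and $c\ge P/(2m)$,
$$\|a\|^2\le8\cdot2^I\beta^2\le\frac{2^{29}\nu^2}{P\lambda}\le\frac12 .$$

We claim that the run consists of stages $t=1,\dots,\nu m$. In stage $t=s+(j-1)m$, the manifolds of group $s$ add their $j$-th cuts one by one, and the iterate moves from $z_{t-1}$ to $z_t$ in $c$ equal steps.

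Consider a working set that occurs in this stage. In every manifold, put multiplier $C$ on the newest cut. The resulting vector $\sum\alpha_ia_i$ is the claimed point of the segment. By the first part of (4), each newest cut is the most violated cut of its manifold in the working set. The optimality conditions therefore hold.

For the next manifold of group $s$, (4) shows that the violation of cut $j$ exceeds that of cut $j-1$ by more than $\delta$. It also shows that all later cuts are less violated than cut $j$. So cut $j$ is added, which proves the claim by induction. The run has $cm\nu\ge P\nu/2$ iterations. ∎

By (4), every iteration of this run raises $F_k$ by more than $C\delta$. Hence $F^\star-F_k$ exceeds $PC\delta$, the accuracy guaranteed at termination in [1], until the last two sweeps. The long run is thus not caused by an overly strict stopping test.

We can now settle the dependence on the number of manifolds.

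**Corollary 13.** *For fixed $C,L,\delta$, the worst-case number of iterations of cyclic $M_{CP}^{slack}$ is of order $P^{3/2}$. In particular, Corollary 10 of [1] does not hold as stated.*

*Proof.* Theorem 10 gives the upper bound for every $B$. For the lower bound, take $B=2\delta\sqrt P$ in Theorem 12. ∎

The proof in [1] treats $w=0$ as feasible, but it violates the center constraints. The valid form of that bound is (2), which has the additional factor $B$.

For structural SVMs, the theorems replace the $O(PB/\delta)$ bound of [2] by the exact order.

**Corollary 14.** *Consider the objective $\frac12\|w\|^2+\frac{C_0}P\sum_p\xi_p$, with $P\ge C_0L^2/\delta$ examples, feature differences of norm at most $L$, and losses in $[0,B]$, where $B\ge2\delta$. In the worst case, the algorithm of [2] generates*
$$\Theta\Big(P+P\min\big\{B/\delta,\ L\sqrt{C_0/\delta}\big\}\Big)$$
*constraints.*

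*Proof.* Apply Theorems 10 and 12 with $C=C_0/P$, so that $\lambda\le1$. ∎

### 3.4 Large Slack Penalties

For $\lambda>1$, the two theorems differ by a factor $\lambda$. A second example recovers this factor up to a logarithm. Its first step uses the standard representation of a sign pattern by a sine integral.

**Lemma 15.** *Let $\nu\ge1$ and $m\ge40\ln2\nu$ be integers. There are vectors $u_0,\dots,u_{\nu m}$ such that the numbers $D_{k,j}=\langle u_k-u_{k-1},u_k-u_j\rangle$ satisfy:*

1. *$|D_{k,j}|\le3$;*
2. *$D_{k,j}\ge0$ if $j\ge k-1$ or $j=0$;*
3. *$D_{k,j}\le-1/(5m)$ if $1\le j<k$ and $j\equiv k\pmod m$.*

*Proof.* Put $\omega=(2\pi-\eta)/m$. Regard $\chi_k(\eta)=(\cos k\omega,\sin k\omega)$ as a square-integrable function on $[1/(2\nu),1]$, with measure $d\eta/(m\eta\sin\omega)$. Take orthonormal vectors $\tau_0,\dots,\tau_{m-1}$. Set $u_0=(0,\chi_0)$ and $u_k=(\tau_{k\bmod m},\chi_k)$ for $k\ge1$.

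The first component contributes $0$ to $D_{k,j}$ if $j\ge1$ and $j\equiv k$. Otherwise it contributes $1$ or $2$. With $t=j-k$, the second component contributes
$$\frac1m\int_{1/(2\nu)}^1\big[\tan(\omega/2)(1-\cos\omega t)-\sin\omega t\big]\frac{d\eta}\eta .$$
Since $\tan(\omega/2)\le4/m$, the first term in the bracket integrates to a number in $[0,1/5]$. The whole contribution has absolute value at most $(1/5+\ln2\nu)/m<1$.

For $t=\pm hm$ with $1\le h\le\nu$, the second term integrates to $\pm[\mathrm{Si}(h)-\mathrm{Si}(h/(2\nu))]$, where $\mathrm{Si}(y)=\int_0^y\frac{\sin x}{x}\,dx$. The quantity in brackets is at least $2/5$, because $\mathrm{Si}(y)\ge0.9$ for $y\ge1$ and $\mathrm{Si}(y)\le y$ for $y\ge0$. Together with $D_{k,k}=0$, this gives all three claims. ∎

**Theorem 16.** *Let $\lambda\ge1$ and $\lambda n\le P$; the latter holds whenever $\lambda\le\sqrt P$. There is an instance on which the cyclic rule takes $\Omega(Pn\lambda/\log2P)$ iterations.*

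*Proof.* Set
$$m=\lceil40\ln2P\rceil,\qquad c=\lceil n/\lambda\rceil,\qquad\nu=\Big\lfloor\frac P{2cm}\Big\rfloor,\qquad W=\Big\lfloor\frac{c\lambda n}{4000m}\Big\rfloor .$$
If $\nu=0$, then $P$ is bounded by an absolute constant. If $W=0$, then $\lambda n=O(\log2P)$. In these cases, and when $\lambda<15$, Theorem 12 suffices. Otherwise put
$$\sigma=n\delta/8,\qquad\beta^2=\sigma/(cC)\le1/8,\qquad h=cC\beta,\qquad\epsilon^2=1/(20m).$$
Then $W=\lfloor(h\epsilon/(5\delta))^2\rfloor\ge1$, and so
$$5\delta\le h\epsilon/\sqrt W\le7.5\,\delta .\tag{5}$$

**The instance.** Take the vectors of Lemma 15. Take further orthonormal vectors $e_k$ and $e_{p,k}$, orthogonal to them, and set $e_0=0$. There are $m$ consecutive groups of manifolds. Group $s$ lists the blocks $k=s,s+m,\dots,s+(\nu-1)m$, each consisting of $c$ *driver* manifolds, followed by $W$ *worker* manifolds.

- A driver in block $k$ has one nonzero cut:
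$$a_k=\beta\big(u_k-u_{k-1}+\epsilon(e_k-e_{k-1})\big),\qquad b_k=\delta+\sigma(D_{k,0}+2\epsilon^2).$$
- A worker $p$ has, for each block $k$ of its group, the cut $\big(\tfrac12(e_{p,k}-e_k/\sqrt W),\,0\big)$.

There are at most $P/2$ drivers and at most $(n+\lambda)n/4000\le P/2$ workers. All cuts have $\|a\|^2\le1/2$ and $0\le b\le\delta+n\delta/2\le B$.

**The iterates.** Suppose the working set contains the cuts of blocks $1,\dots,k-1$, a fraction $\theta$ of block $k$, and any collection of worker cuts. Give these driver cuts multiplier $C$. Their weighted sum is
$$h\big((1-\theta)u_{k-1}+\theta u_k-u_0\big)+h\epsilon\big((1-\theta)e_{k-1}+\theta e_k\big).$$
For $j\ge1$, let $\varphi_j$ be the coefficient of $e_j$ in this sum. Let $i_j\le W$ be the number of worker cuts of index $j$ that are present, and put $\hat\varphi_j=\varphi_j/(1+i_j/W)$. Give each of those cuts multiplier $2\hat\varphi_j/\sqrt W$, and let $z$ be the full weighted sum.

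The $e_j$-coordinate of $z$ is $\hat\varphi_j$. Worker cuts that are present are tight. Absent worker cuts of index $j$ have violation $\hat\varphi_j/(2\sqrt W)$. By (5), the multipliers of any one worker total at most $15\delta\le C$.

Since $|\hat\varphi_j-\hat\varphi_{j-1}|\le h\epsilon$, with $\hat\varphi_0=0$, a driver cut of block $j$ has violation
$$\delta+\sigma\big[(1-\theta)D_{j,k-1}+\theta D_{j,k}+\vartheta\epsilon^2\big]\qquad\text{for some }\vartheta\in[1,3].\tag{6}$$
For $j\le k$ this exceeds $\delta$, by Lemma 15. So the optimality conditions hold, and $z$ is the iterate.

**The run.** Suppose the search enters the group of block $k$ when exactly the blocks before $k$ are present. It passes over the earlier blocks of the group. By (6), it then adds every cut of block $k$.

Now $\theta=1$. The later blocks of the group have violation at most $\delta+\sigma(-4\epsilon^2+3\epsilon^2)<\delta$, so they are skipped. For each worker of the group, the cut of index $k$ has violation at least $h\epsilon/(4\sqrt W)>\delta$, and its other cuts have violation zero. All $W$ workers therefore add a cut, and the search enters the next group.

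This happens for $k=1,\dots,\nu m$. Hence $K\ge\nu mW=\Omega(Pn\lambda/m)$. ∎

**Corollary 17.** *Let $B=1$ and $\delta\le1/2$, so that the bound $P\max(8CL^2/\delta^2,2/\delta)$ of [1] is valid. For all sufficiently large $P$, it is attained within a constant factor if $CL^2\le\delta$, and within a factor $O(\log P)$ otherwise.*

*Proof.* For large $P$ we have $n=1/\delta$ and $\lambda n\le P$. Apply Theorems 12 and 16. ∎

## 4 Discussion

We determined how much exact searches of individual manifolds can improve the guarantees for $M_{CP}$. With a hard margin, the worst-case exponent of $1/\delta$ is $1,\frac32,\frac74,\dots$ for $P=1,2,3,\dots$. Cyclic order restores the exponent $1$ at the price of a factor $\sqrt P$. With slacks and centers, cyclic order can require order $\sqrt P$ points per manifold, even at a fixed tolerance and penalty. None of the examples relies on tie-breaking, and each can be built from convex polytopes or from curves.

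The examples use high ambient dimension and a manifold order fixed in advance, and we have not optimized the constants. They are lower bounds for these algorithms and do not apply to every method with the same oracle. They are consistent with the fast convergence observed in [1] and with the guarantees for random order in [8].

Some questions about slacks remain open. We do not know whether the logarithm in Theorem 16 is necessary, or whether Theorem 10 is tight when $\lambda n>P$. We also do not know the exact worst case of $M_{CP}^{slack}$ over all search rules.
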